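# The Exact Trade-off between Robustness and Generalization under Heavy Tails, and an Optimal Data-driven Tilt

Claude

*Autonomous unpublished manuscript*

## Abstract

The tilted empirical risk (TER) with negative tilt tolerates both heavy-tailed losses and a shifted training distribution. The bounds of Aminian et al. (2025) suggest that these goals conflict, and their rule for choosing the tilt needs the size of the shift. We determine how much of this conflict is unavoidable. For $N$ hypotheses and a non-negative loss whose $(1+\epsilon)$-th moment is at most $\kappa^{1+\epsilon}$, we characterize, with exact leading constants, the excess risks that one algorithm can guarantee at several shift sizes at once. When $\log N$ dominates $\log(1/\delta)$, no algorithm is minimax at two different shift sizes, and not knowing the size costs exactly a factor $2^{1/(1+\epsilon)}$. We then choose the tilt from the training losses, without knowledge of the shift. For every sample size $n$ and shift size $\tau$, with probability $1-\delta$, the excess risk is at most
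$$2\kappa\,\tau^{\epsilon/(1+\epsilon)}+39\kappa\,\big(\log(2N/\delta)/n\big)^{\epsilon/(1+\epsilon)}.$$
No algorithm that is not told $\tau$ can improve the constant $2$. When $\tau$ is known, in contrast, every choice of tilt is suboptimal by an explicit factor.

## 1 Introduction

Tilted empirical risk minimization (TERM), introduced by Li et al. (2021), replaces the average training loss by a log-sum-exponential with a tilt parameter $\gamma$. A negative tilt discounts large losses. Aminian et al. (2025) analyzed this method under a $(1+\epsilon)$-th moment assumption, allowing the training distribution to differ from the test distribution in total variation.

Their Theorem 4.3 contains a bias term of order $|\gamma|^{\epsilon}$ and a shift term of order at least $\tau/|\gamma|$, where $\tau$ is the size of the shift. A tilt tuned for clean data therefore gives a bound that is linear in $\tau$, and a tilt tuned for a large shift gives a poor bound on clean data. They interpret this as a trade-off between robustness and generalization. Their Section 5 selects the tilt by minimizing the bound, which takes the total variation distance as an input.

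This leaves two questions. Does the trade-off belong to the TER or to the learning problem? How well can the tilt be chosen when the shift is unknown? General adaptation methods (Lepski, 1990; Jain et al., 2022) treat such questions up to constant factors. We find that the unavoidable part of the trade-off lies in those factors, and we compute them. Our contributions are as follows.

- In Section 3, we prove matching upper and lower bounds for arbitrary algorithms. A list of guarantees, one per shift size, is achievable if and only if it satisfies an explicit family of cycle inequalities.
- In Section 4.1, we give a data-driven tilt whose finite-sample bound has the smallest shift coefficient allowed by these inequalities, for every $\epsilon\in(0,1]$.
- In Section 4.2, we find the exact coefficient of TERM under a known shift. A single example defeats all tilts simultaneously.

The table gives the best coefficient of $\kappa\tau^{\epsilon/(1+\epsilon)}$ when the shift dominates the sampling error. The number $k_0\in[1/2,1)$ is defined in (1). Values for $\epsilon=1$ are in brackets.

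| | Shift size known | Shift size unknown |
|---|---|---|
| Best algorithm | $2^{\epsilon/(1+\epsilon)}$ $[\sqrt2]$ | $2$ |
| Best choice of tilt | $(1+1/k_0)^{\epsilon/(1+\epsilon)}$ $[\sqrt3]$ | $2$ |

## 2 Preliminaries

**Notations:** Fix $\epsilon\in(0,1]$, and put $p=1+\epsilon$ and $q=(1+\epsilon)/\epsilon\ge2$, so that $1/p+1/q=1$. We write $\mathbb{TV}(\mu,\tilde\mu)=\int|\mathrm d\mu-\mathrm d\tilde\mu|$. The divergence between Poisson laws with means $s$ and $m$ is $d(s\|m)=s\log(s/m)-s+m$.

### 2.1 Problem Formulation

The hypothesis space $\mathcal H$ has $N\ge2$ elements, and the loss $\ell(h,z)$ is non-negative. We identify a data point with its vector of losses, so $\mathcal Z=[0,\infty)^N$. The training set $Z_1,\dots,Z_n$ is i.i.d. from $\tilde\mu$, and performance is measured under $\mu$.

**Assumption 2.1.** For all $h\in\mathcal H$, $\mathbb E_\mu[\ell(h,Z)^{p}]\le\kappa^{p}$.

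This is Assumption 3.1 of Aminian et al. (2025). We take $\epsilon$ and $\kappa$ as known. Dividing the loss by $\kappa$, we set $\kappa=1$ from now on. Let $\mathcal P(\tau)$ be the set of pairs $(\mu,\tilde\mu)$ that satisfy Assumption 2.1 and $\mathbb{TV}(\mu,\tilde\mu)\le2\tau$. No moment condition is placed on $\tilde\mu$.

A learning algorithm is any map, possibly randomized, from the training set to $\mathcal H$. For a confidence parameter $\delta\in(0,1)$, put
$$L=\log(2N/\delta),\qquad u=L/n,\qquad \varrho=u^{1/q}.$$
Thus $\varrho$ is the convergence rate on clean data.

### 2.2 Risk Functions

The population risk is $\mathrm R(h)=\mathbb E_\mu[\ell(h,Z)]$, with minimizer $h^*$. The excess risk of $h$ is $\mathrm R(h)-\mathrm R(h^*)$. The TER is
$$\widehat{\mathrm R}_\gamma(h)=\frac1\gamma\log\Big(\frac1n\sum_{i=1}^ne^{\gamma\ell(h,Z_i)}\Big).$$
It is non-decreasing in $\gamma$, and $\gamma=0$ stands for the empirical mean.

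For an algorithm $\mathcal A$, let $\mathfrak E(\mathcal A,\tau)$ be the smallest number that bounds its excess risk with probability at least $1-\delta$ for every pair in $\mathcal P(\tau)$. Leading constants are defined in the following regime.

**Assumption 2.2.** As $n\to\infty$, we have $N\to\infty$, $\delta\to0$, $u\to0$ and $\log(1/\delta)/L\to b\in[0,1]$.

Shift and sampling error are comparable when $\tau=cu$ for a constant $c\ge0$, which we call the *level*. The *profile* of a sequence of algorithms $\mathcal A=(\mathcal A_n)$ is
$$\Delta_{\mathcal A}(c)=\limsup_{n\to\infty}\ \mathfrak E(\mathcal A_n,cu)/\varrho .$$
The value at $c=0$ measures generalization, and the values at $c>0$ measure robustness.

A function $\Delta:\mathcal C\to[0,\infty)$ on a set of levels is *achievable* if a single sequence $\mathcal A$ has $\Delta_{\mathcal A}\le\Delta$ on $\mathcal C$. Throughout, either $\mathcal C$ is finite or countable, or $\mathcal C=[0,\infty)$ and $\Delta$ is continuous. As a benchmark, $\Delta^*(c)$ denotes the least value achievable on $\mathcal C=\{c\}$, that is, with the level known.

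## 3 Robustness versus Generalization for Arbitrary Algorithms

Assumptions 2.1 and 2.2 are in force in this section. The proofs are in Appendix B.

### 3.1 Upper and Lower Bounds

For $\rho>0$, $r\in(0,1]$ and $y\ge0$, define
$$f_\rho(r)=1+\frac r\rho-\Big(1+\frac1\rho\Big)r^{1/(1+\rho)},\qquad g_\rho(y)=1-(1+\rho y)^{-1/\rho}.$$
Their limits at $\rho=0$ are $f_0(r)=d(r\|1)$ and $g_0(y)=1-e^{-y}$. For $\rho\ge0$, put
$$k_\rho=\inf_{0<r<1}\frac{f_\rho(r)}{(1-r)^q}.\tag{1}$$
Call $(\rho,T)\in(0,\infty)^2$ *admissible* if $g_\rho(T)\le k_\rho$. For $\xi,\zeta,c\ge0$, let
$$F(\xi,\zeta,c)=\inf_{(\rho,T)\text{ admissible}}\frac{\xi+\zeta/\rho+cT}{g_\rho(T)}.$$

A *state* is a pair $x=(c,\zeta)\in\mathcal C\times[0,b]$. For two states $x=(c,\zeta)$ and $x'=(c',\zeta')$, define
$$W(x,x')=\big(c+F(1-\zeta,\zeta',c')\big)^{1/q}.\tag{2}$$
Informally, the sample has a large-deviation budget $L$. It spends $\zeta L$ on making $h^*$ look worse, and the rest on making a competitor look better. The same list of training losses can then come from a high risk in state $x$ or from a low risk in state $x'$. The largest difference between these risks is $\varrho W(x,x')$.

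We say that $\Delta$ satisfies the *cycle inequalities* if, for every $J\ge1$ and all states $x_t=(c_t,\zeta_t)$ indexed modulo $J$,
$$\sum_{t=1}^J\Delta(c_t)\ \ge\ \sum_{t=1}^JW(x_t,x_{t+1}).\tag{3}$$

**Proposition 3.1 (Upper bound).** If $\Delta$ satisfies (3), then $\Delta$ is achievable.

**Proposition 3.2 (Lower bound).** If $\Delta$ violates (3), then $\Delta$ is not achievable. This remains true if $\tilde\mu$ is also required to satisfy Assumption 2.1.

The two propositions together give our first main result.

**Theorem 3.3.** A function $\Delta$ is achievable if and only if it satisfies the cycle inequalities (3).

**Moments of the outliers:** Aminian et al. (2025, Assumption 4.1) also bound the moment under $\tilde\mu$, by a constant $\kappa_s$. For $\kappa_s\ge\kappa$, Proposition 3.2 shows that this assumption does not enlarge the achievable set.

**Corollary 3.4.** For every $b$, we have $\Delta^*(c)/c^{1/q}\to2^{1/q}$ as $c\to\infty$. However, every sequence of algorithms satisfies
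$$\liminf_{c\to\infty}\Delta_{\mathcal A}(c)/c^{1/q}\ge2 .$$

### 3.2 The Trade-off Curve

When $\log(1/\delta)=o(\log N)$, cycles of length two suffice. Write $F(c)=F(1,0,c)$.

**Theorem 3.5.** Let $b=0$. Then
$$F(c)=\inf_{0<k\le k_0}\frac{1-c\log(1-k)}{k},$$
and $\Delta$ is achievable if and only if
$$\Delta(c)+\Delta(c')\ \ge\ \big(c+F(c')\big)^{1/q}+\big(c'+F(c)\big)^{1/q}\qquad\text{for all }c,c'\in\mathcal C.\tag{4}$$
In particular $\Delta^*(c)=(c+F(c))^{1/q}$, and the following hold.

**(a)** No sequence of algorithms attains $\Delta^*$ at two different levels.

**(b)** If $\Delta_{\mathcal A}(0)=\Delta^*(0)$, then for every $c$,
$$\Delta_{\mathcal A}(c)\ \ge\ \big(c+F(0)\big)^{1/q}+F(c)^{1/q}-F(0)^{1/q}.$$
One sequence of algorithms attains equality for all $c\ge0$.

**(c)** The function $A\Delta^*$ is achievable on $[0,\infty)$ if and only if $A\ge2^{1/(1+\epsilon)}$.

Part (b) identifies a uniformly most robust algorithm among those that generalize optimally on clean data.

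**Bounded second moment:** For $\epsilon=1$ we have $k_0=1/2$. Differentiating in $k$ gives $F(c)=2+2c\log2$ for $c\le1/(1-\log2)$. For larger $c$, $F(c)$ is the root $m>c$ of $d(c\|m)=1$. The achievable pairs of a clean and a shifted guarantee are exactly those with
$$\Delta(0)\ge\sqrt2,\qquad \Delta(c)\ge\sqrt{c+F(c)},\qquad \Delta(0)+\Delta(c)\ge\sqrt{c+2}+\sqrt{F(c)}.$$

## 4 Data-driven Choice of Tilt

We now restrict attention to algorithms that output a minimizer of the TER. The proofs are in Appendix C. For $\lambda=-\gamma>0$, put
$$\psi_\lambda(x)=\frac{1-e^{-\lambda x}}{\lambda},\qquad G(h,\lambda)=\frac1n\sum_{i=1}^n\psi_\lambda(\ell(h,Z_i))=\psi_\lambda\big(\widehat{\mathrm R}_{-\lambda}(h)\big).$$
Minimizing $G(\cdot,\lambda)$ is therefore TERM with tilt $-\lambda$. Let $\lambda_0=u^{1/p}$ and $C_0=(qk_0)^{1-p}/p$.

### 4.1 Unknown Shift

Let $\Sigma_\lambda(h,j)$ be $1/n$ times the sum of the $j$ largest values among $\psi_\lambda(\ell(h,Z_i))$, $i\le n$. The rule has two steps. The first measures how far the largest training losses exceed what the moment bound permits:
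$$\hat\tau=\sup_{h\in\mathcal H,\ 1\le j\le n,\ \lambda\ge\lambda_0}\ \lambda\Big[\Sigma_\lambda(h,j)-\frac jn\,\psi_\lambda\big((n/j)^{1/p}\big)-18\varrho\Big]_+ .\tag{5}$$
The second minimizes a penalized TER:
$$(\hat h,\hat\lambda)\in\mathop{\mathrm{arg\,min}}_{h\in\mathcal H,\ \lambda\ge\lambda_0}\Big\{G(h,\lambda)+C_0\lambda^{\epsilon}+\frac{k_0\hat\tau}{\lambda}\Big\}.\tag{6}$$
The minimum exists because the objective is continuous and tends to infinity with $\lambda$. The output $\hat h$ minimizes the TER at tilt $-\hat\lambda$. For $\epsilon=1$, the penalty is $(\lambda+\hat\tau/\lambda)/2$.

**Theorem 4.1.** For all $n$, $\delta$ and $\tau$, and every pair in $\mathcal P(\tau)$, with probability at least $1-\delta$,
$$\mathrm R(\hat h)-\mathrm R(h^*)\ \le\ 2\,\tau^{\epsilon/(1+\epsilon)}+39\Big(\frac{\log(2N/\delta)}{n}\Big)^{\epsilon/(1+\epsilon)}.$$

**Optimality:** Suppose that an algorithm that does not depend on $\tau$ has such a bound, with constants $A$ and $A'$ in place of $2$ and $39$. Its profile is at most $Ac^{1/q}+A'$. Corollary 3.4 forces $A\ge2$, however large $A'$ is. We have not optimized the constant $39$.

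**Comparison with the earlier rule:** The penalty in (6) has the same shape as the criterion of Aminian et al. (2025, Section 5). Rule (6) adds the empirical term, uses sharp coefficients, and replaces the total variation distance by $\hat\tau$. This is only a lower estimate, and it can vanish under a large shift. The proof shows that outliers which escape (5) cannot raise the TER of $h^*$ by much. The theorem needs neither a minimum sample size nor a moment bound under $\tilde\mu$.

### 4.2 Known Shift

**Proposition 4.2.**

**(a)** Given $\tau$, there is a deterministic negative tilt for which TERM satisfies $\mathfrak E(\mathcal A,\tau)\le\big((1+1/k_0)\tau\big)^{1/q}+20\varrho$.

**(b)** Under Assumption 2.2, let $\mathcal A_n$ minimize $\widehat{\mathrm R}_{\hat\gamma}$, where $\hat\gamma\in\mathbb R$ depends arbitrarily on the data. Then $\Delta_{\mathcal A}(c)\ge\big((1+1/k_0)c\big)^{1/q}$ for every $c$.

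Since $k_0<1$, this coefficient exceeds the optimal value $2^{1/q}$ of Corollary 3.4. The example in (b) uses outliers whose moments are not uniformly bounded, which $\mathcal P(\tau)$ allows.

## 5 Related Works

**Tilted empirical risk:** Li et al. (2021) observed the robustness of negative tilts experimentally. Aminian et al. (2025) proved upper bounds on the excess risk in the setting used here. Their lower bounds concern the signed generalization error of the TER, and do not limit other algorithms. Mathieu and Minsker (2021) bound the excess risk of other robust risk minimizers, given a bound on the proportion of outliers.

**Sharp constants under heavy tails:** Optimal rates for mean estimation are studied by Devroye et al. (2016) and, under contamination, by Lugosi and Mendelson (2021). For a single mean without shift, Catoni (2012) and Lee and Valiant (2021) obtain the sharp constant under finite variance. Van Parys and Zwart (2026) obtain it for $(1+\epsilon)$-th moments by convex duality, and our Lemma B.1 is in the same spirit. These sharp constants concern a single guarantee without shift, whereas Theorem 3.3 concerns the interaction between guarantees at different shifts.

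**Adaptation:** Lepski's method and the reduction of Jain et al. (2022) remove the need to know the corruption level, at the cost of a constant factor. Bickel (1984) studies the compromise between efficiency and robustness in parametric models. The function $W$ plays the role of the ordered modulus of Cai and Low (2004). To our knowledge, neither the exact achievable set nor the optimal constant for an unknown shift was known for heavy-tailed learning.

**Borrowed tools:** Our pairwise statistics combine logarithmic smoothing (Catoni, 2012; Sakhi et al., 2024) with the clipping of Huber (1965). Aggregating pairwise estimators by a max-min follows Juditsky and Nemirovski (2020). The passage from cycle inequalities to a potential is the construction of Rockafellar (1966). Splitting an error exponent between the true hypothesis and its competitors is classical in channel coding (Gallager, 1968).

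## 6 Conclusion

Every learning algorithm faces a trade-off between robustness and generalization, and the cycle inequalities describe it exactly. When the moment bound is known, it affects constants and leaves rates unchanged. The loss in rate visible in the fixed-tilt bound can be removed by choosing the tilt from the data. The resulting shift coefficient is optimal among all algorithms that are not told the shift.

## 7 Future Works

**The full curve by tilting:** Theorem 4.1 is optimal in its shift coefficient only. We do not know whether a data-driven tilt attains the whole profile in Theorem 3.5(b).

**Other settings:** Theorem 3.3 is asymptotic, and it assumes a finite class with known $(\epsilon,\kappa)$. We leave open the achievable set for infinite classes or unknown moment parameters.

# Appendix

## A Technical Tools

For $k>0$, let $C(k)=(qk)^{1-p}/p$, so that $C_0=C(k_0)$. Young's inequality reads
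$$ty\le kt^q+C(k)y^p\quad(t,y\ge0),\qquad\text{with equality at }y=qkt^{q-1}.\tag{7}$$
Equivalently, for $v>0$,
$$\min_{\theta>0}\{C(k)\theta^\epsilon+kv/\theta\}=v^{1/q},\qquad\text{attained at }\theta=qkv^{1/p}.\tag{8}$$

**Lemma A.1.** Let $\rho\ge0$.

1. For $\rho>0$, $f_\rho(r)=\min_{s>0}\{d(s\|1)+d(s\|r)/\rho\}$, attained at $s=r^{1/(1+\rho)}$.
2. $f_0/(1+\rho)\le f_\rho\le f_0$, and $\frac1{2(1+\rho)}\le k_\rho<1$.
3. $g_\rho(y)=\min_{0<r\le1}\{f_\rho(r)+ry\}$.
4. If $0<k\le k_\rho$, then $\min\{g_\rho(y),k\}\ge y-C(k)y^p$ for all $y\ge0$. Moreover, $C_0=\sup_{y>0}(y-g_0(y))/y^p\le1$.
5. $F$ is continuous and non-decreasing on $[0,\infty)^3$, and strictly increasing in $c$. It satisfies $F(\xi,\zeta,c)\ge\xi+c$, and $F(\xi,\zeta,c)/c\to1$ as $c\to\infty$.

*Proof.* Parts 1 and 3 follow by differentiating convex functions.

For part 2, taking $s=r$ in part 1 gives $f_\rho\le f_0$. Next, $f_\rho(1)=f_\rho'(1)=0$, and on $(0,1]$,
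$$(1+\rho)f_\rho''(r)=r^{-1-\rho/(1+\rho)}\ge f_0''(r)\ge1 .$$
This gives both lower bounds, since $q\ge2$. Finally, $f_\rho(0+)=1$ and $f_\rho'(0+)=-\infty$, so $k_\rho<1$.

For part 4, part 3 and (7) give
$$y-g_\rho(y)=\max_r\{(1-r)y-f_\rho(r)\}\le C(k)y^p .$$
Taking $t=1$ in (7) gives $y-k\le C(k)y^p$. Conversely, suppose that $y-g_0(y)\le C(k)y^p$ for all $y$. Then $f_0(r)\ge\sup_y\{(1-r)y-C(k)y^p\}=k(1-r)^q$, so $k\le k_0$ and $C(k)\ge C_0$. Also $C_0\le1$, because $qk_0\ge1$.

For part 5, $F$ is an infimum of linear forms with positive coefficients. It is therefore non-decreasing, homogeneous and upper semicontinuous. If $z_n\to z$ and $\eta>0$, then eventually $z_n\ge(1-\eta)z$ coordinatewise, which gives lower semicontinuity. The remaining claims follow from $g_\rho(T)\le\min\{1,T\}$ and from $g_\rho(T)/T\to1$ as $T\to0$. ∎

**Lemma A.2 (Bousquet, 2002).** Let $Y=\sup_f\frac1n\sum_if(Z_i)$, where the $Z_i$ are i.i.d. and $f$ ranges over a countable class of centered functions with $|f|\le B$ and variance at most $\sigma^2$. For every $u>0$, with probability at least $1-e^{-nu}$,
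$$Y\le\mathbb EY+\sqrt{2u(\sigma^2+2B\,\mathbb EY)}+Bu/3 .$$

## B Proofs and Details of Section 3

### B.1 Proof of Proposition 3.1

It suffices to treat a finite set $\mathcal C$ and to achieve $\Delta+\omega$ for an arbitrary $\omega>0$. A diagonal argument then removes $\omega$ and covers countable sets. For continuous $\Delta$ on $[0,\infty)$, use the rational levels and the fact that profiles are non-decreasing.

Let $\eta>0$. Restrict $\zeta$ to a finite grid in $[0,b]$ of mesh at most $\eta$ that contains $0$ and $b$. There are now finitely many states.

**Step 1: a potential.** Let $\alpha(x')$ be the supremum of $\sum_{t<J}[W(x_t,x_{t+1})-\Delta(c_t)]$ over all paths $x_1,\dots,x_J=x'$. By (3), deleting a cycle from a path does not decrease this sum, so $\alpha$ is finite. Extending a path by one step shows that, for $x=(c,\zeta)$,
$$\alpha(x')\ge\alpha(x)+W(x,x')-\Delta(c).\tag{9}$$

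**Step 2: a statistic for each pair of states.** Fix $x=(c,\zeta)$ and $x'=(c',\zeta')$. The function $F$ is uniformly continuous on compact sets. Hence, if $\eta$ is small enough, for every such pair there is an admissible $(\rho,T)$ such that, with $k=g_\rho(T)$,
$$v:=c+\frac{(1-\zeta+\eta)+(\zeta'+\eta)/\rho+c'T}{k}\le\big(W(x,x')+\omega\big)^q .$$
Take $\theta=qk(uv)^{1/p}$, and put
$$e^-=C(k)\theta^\epsilon+\frac{u(1-\zeta+\eta+ck)}\theta,\qquad e^+=\frac{u\big((\zeta'+\eta)/\rho+c'T\big)}\theta .$$
By (8), $e^-+e^+=(uv)^{1/q}\le\varrho\,(W(x,x')+\omega)$. Define
$$\phi(y)=\frac1\rho\log\big(1+\rho\min\{\theta y,T\}\big),\qquad\Psi(h)=\sum_{i=1}^n\phi(\ell(h,Z_i)),$$
$$Y_{x,x'}(h)=\frac{\Psi(h)}{n\theta}-e^++\varrho\,\alpha(x').$$
The algorithm outputs a minimizer of $Y(h)=\max_x\min_{x'}Y_{x,x'}(h)$.

**Step 3: deviations.** Let $(\mu,\tilde\mu)\in\mathcal P(c_0u)$ with $c_0\in\mathcal C$. For each statistic, set
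$$U_h=1-e^{-\phi(\ell(h,Z))}=\min\{g_\rho(\theta\ell(h,Z)),k\},$$
$$V_h=e^{\rho\phi(\ell(h,Z))}-1=\rho\min\{\theta\ell(h,Z),T\}.$$
These take values in $[0,k]$ and $[0,\rho T]$. Lemma A.1(4) and the total variation bound give
$$\mathbb E_{\tilde\mu}U_h\ge\theta\mathrm R(h)-C(k)\theta^p-c_0uk,\qquad\mathbb E_{\tilde\mu}V_h\le\rho\big(\theta\mathrm R(h)+c_0uT\big).\tag{10}$$

Let $X^-(h)=n\mathbb E_{\tilde\mu}U_h-\Psi(h)$ and $X^+=\rho\Psi(h^*)-n\mathbb E_{\tilde\mu}V_{h^*}$. For non-negative variables $U$ and $V$,
$$\mathbb E[(1-U)(1+V)]\le1-\mathbb EU+\mathbb EV\le e^{-\mathbb EU+\mathbb EV}.$$
Hence $e^{X^-(h)}$, $e^{X^+}$ and $e^{X^-(h)+X^+}$ each have mean at most one. This holds even when $X^-(h)$ and $X^+$ belong to different statistics.

Let $I$ be the number of statistics, and let $X^*$ be the maximum of $0$ and all the variables $X^+$. By Markov's inequality and a union bound, the event
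$$X^*\le(b+\eta)L,\qquad X^-(h)+X^*\le(1+\eta)L\quad\text{for all $h$ and all statistics}$$
fails with probability at most $Ie^{-(b+\eta)L}+NI(I+1)e^{-(1+\eta)L}$. This is below $\delta$ for large $n$, uniformly in $(\mu,\tilde\mu)$.

**Step 4: conclusion.** On this event, let $\zeta_0$ be the largest grid point not exceeding $X^*/L$, and put $x_0=(c_0,\zeta_0)$. All statistics then satisfy $X^+\le(\zeta_0+\eta)L$ and $X^-(h)\le(1-\zeta_0+\eta)L$. By (10), for every $x$,
$$Y_{x,x_0}(h^*)\le\mathrm R(h^*)+\varrho\,\alpha(x_0).$$
By (10) and (9), for every $x'$ and $h$,
$$Y_{x_0,x'}(h)\ge\mathrm R(h)-e^--e^++\varrho\,\alpha(x')\ge\mathrm R(h)+\varrho\big(\alpha(x_0)-\Delta(c_0)-\omega\big).$$
The first display bounds $Y(h^*)$ from above, and the second bounds $Y(h)$ from below. So every minimizer of $Y$ has excess risk at most $\varrho(\Delta(c_0)+\omega)$. ∎

### B.2 Proof of Proposition 3.2

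The examples are built from rare large losses. An *atom* is a triple $0<w\le s\le m$, labelled either *regular* or *outlying*. Its weight is $\sigma=1-w/m$ if it is regular, and $\sigma=1$ if it is outlying. A *design* is a finite list of atoms, to which we associate
$$V=\sum_jm_j\sigma_j^q,\qquad D_1=\sum_jd(s_j\|m_j),\qquad D_0=\sum_jd(s_j\|w_j),\qquad O=\sum_{j\text{ outlying}}w_j .$$

**Lemma B.1.** Let $\xi>0$, $\zeta,c\ge0$ and $v<F(\xi,\zeta,c)$. There is a design with $V>v$, $D_1<\xi$ and $O\le c$, such that $D_0<\zeta$ if $\zeta>0$, and $D_0=0$ if $\zeta=0$.

*Proof.* If $\zeta=0$, allow only atoms with $s=w$, and drop the coordinate $D_0$. If $c=0$, allow only regular atoms, and drop the coordinate $O$. Designs can be scaled and concatenated, so the vectors $(V,D_1,D_0,O)$ form a convex cone.

Suppose that this cone misses the open convex set $\{V>v,\ D_1<\xi,\ D_0<\zeta,\ O<c\}$. Separation gives non-negative multipliers, not all zero, such that
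$$\nu V\le\nu_1D_1+\nu_0D_0+\nu_2O\quad\text{on the cone},\qquad\nu v\ge\nu_1\xi+\nu_0\zeta+\nu_2c .$$
The retained budgets are positive, so $\nu>0$, and we normalize $\nu=1$. Increase the other retained multipliers slightly. They are then positive, and still $\nu_1\xi+\nu_0\zeta+\nu_2c<F(\xi,\zeta,c)$.

If $\zeta>0$, put $K=\nu_1$ and $\rho=\nu_1/\nu_0$, and test the inequality on the atoms $(r,r^{1/(1+\rho)},1)$. If $\zeta=0$, put $K=(1+\rho)\nu_1$ for a small $\rho>0$, and test it on the atoms $(r,r,1)$. In both cases $K(\xi+\zeta/\rho)+\nu_2c<F(\xi,\zeta,c)$. Lemma A.1(1–2) gives, for all $r\in(0,1]$,
$$(1-r)^q\le Kf_\rho(r),\qquad\text{and, if }c>0,\qquad1\le Kf_\rho(r)+\nu_2r .$$

The first inequality says that $1/K\le k_\rho<1$. So $g_\rho(T)=1/K$ defines an admissible pair $(\rho,T)$. By Lemma A.1(3), the second says that $g_\rho(\nu_2/K)\ge1/K$, so $KTc\le\nu_2c$. Therefore
$$F(\xi,\zeta,c)\le K(\xi+\zeta/\rho+cT)<F(\xi,\zeta,c),$$
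a contradiction. ∎

Now let $x_1,\dots,x_J$ violate (3). Going round twice if necessary, we may assume $J\ge2$. If $b>0$, continuity of $W$ lets us assume $0<\zeta_t<b$. If $b=0$, every $\zeta_t$ is zero. In both cases $1-\zeta_t>0$.

For each $t$, apply Lemma B.1 with budgets $(1-\zeta_t,\zeta_{t+1},c_{t+1})$. This gives designs with values $V_t>0$ such that
$$\sum_t(c_t+V_t)^{1/q}>\sum_t\Delta(c_t).\tag{11}$$

**Step 1: training distributions.** Split $\mathcal H$ into groups $\mathcal H_1,\dots,\mathcal H_J$ of size at least $\lfloor N/J\rfloor$. A data point gives each $h\in\mathcal H_t$ a symbol $j$, which is either $0$ or an atom of design $t$. With $\sigma_0=0$, the loss of $h$ is
$$\chi\big(o_t\varrho+M_t\sigma_j^{q-1}\big),\qquad M_t=\big(u(c_t+V_t)\big)^{-1/p}.$$
The constants $\chi\in(0,1)$ and $o_t\ge0$ are chosen in Step 3. Let $P_t^w$, $P_t^s$ and $P_t^m$ give atom $j$ probability $uw_j$, $us_j$ and $um_j$ respectively, with the remaining mass on $0$.

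Fix one member $\pi_t$ of each group. Under the *reference law*, the symbols are independent. In each group $t$, the member $\pi_t$ has law $P_t^s$, and the other members have law $P_t^m$. The training distribution $\tilde\mu_t$ differs from the reference law in two coordinates: $\pi_t$ has law $P_t^m$, and $\pi_{t-1}$ has law $P_{t-1}^w$.

**Step 2: test distributions.** Under $\tilde\mu_t$, the symbol of $\pi_{t-1}$ is outlying with probability at most $c_tu$. Using an independent coin, enlarge this event to an event $E$ of probability exactly $c_tu$. Define $\mu_t$ by changing the losses on $E$ as follows. Every member of $\mathcal H_t$ receives loss $\chi(o_t\varrho+M_t)$, and $\pi_{t-1}$ receives loss $\chi o_{t-1}\varrho$. Then $\mathbb{TV}(\mu_t,\tilde\mu_t)\le2c_tu$.

We have $(q-1)p=q$, $w_j\le s_j\le m_j$ and $uM_t^p(c_t+V_t)=1$. By Minkowski's inequality, every loss has $L_p$ norm at most $\chi(1+\varrho\max_to_t)$ under each of these distributions. For large $n$, both $\mu_t$ and $\tilde\mu_t$ therefore satisfy Assumption 2.1.

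**Step 3: risks.** With sums over the atoms of design $t$, put
$$\overline R_t=\frac{c_t+\sum_jm_j\sigma_j^{q-1}}{(c_t+V_t)^{1/p}},\qquad\underline R_t=\frac{\sum_{j\text{ regular}}w_j\sigma_j^{q-1}}{(c_t+V_t)^{1/p}}.$$
Then $\overline R_t-\underline R_t=(c_t+V_t)^{1/q}$. Under $\mu_t$, every member of $\mathcal H_t$ has risk $\chi\varrho(o_t+\overline R_t-o(1))$. The hypothesis $\pi_{t-1}$ has risk at most $\chi\varrho(o_{t-1}+\underline R_{t-1})$.

By (11), the numbers $a_t=\overline R_t-\underline R_{t-1}-\Delta(c_t)$ have a positive average $\bar a$. Choose $o_t\ge0$ with $o_t-o_{t-1}=\bar a-a_t$. This is possible because these increments sum to zero. For $\chi$ close to one and $n$ large, every member of $\mathcal H_t$ has excess risk at least $\varrho(\Delta(c_t)+\bar a/2)$ under $\mu_t$.

**Step 4: change of measure.** Draw the $\pi_t$ independently and uniformly from their groups. Let $\mathbb Q$ and $\mathbb P_t$ denote the resulting laws when the $n$ data points come from the reference law and from $\tilde\mu_t$, respectively. For any algorithm, some $t$ has $\mathbb Q(\hat h\in\mathcal H_t)\ge1/J$.

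For the pair consisting of the sampled symbols and $\pi_{t-1}$, the likelihood ratio is
$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P_t}=\Lambda_0\cdot\frac1{|\mathcal H_t|}\sum_{h\in\mathcal H_t}\Lambda_1(h).$$
Here $\Lambda_0$ is the likelihood ratio of $P^s_{t-1}$ to $P^w_{t-1}$ on the $n$ symbols of $\pi_{t-1}$. Similarly, $\Lambda_1(h)$ is that of $P_t^s$ to $P_t^m$ on the symbols of $h$.

Let $D_0$ refer to design $t-1$, and $D_1$ to design $t$. Under $\mathbb Q$, the variables $\log\Lambda_0$ and $\log\Lambda_1(\pi_t)$ have means $(D_0+o(1))L$ and $(D_1+o(1))L$. Their variances are $O(L)$, since each summand is $O(1)$ with probability $O(u)$ and is $O(u)$ otherwise. Every other $\Lambda_1(h)$ has mean one, and $\log|\mathcal H_t|=(1-b+o(1))L$.

By the inequalities of Chebyshev and Markov, with $\mathbb Q$-probability at least $1-\frac1{2J}-o(1)$,
$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P_t}\le\Lambda_0\Big(2J+e^{(D_1-1+b+o(1))L}\Big),\qquad\Lambda_0\le e^{(D_0+o(1))L}.$$
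If $b>0$, then $D_0+(D_1-1+b)_+<\zeta_t+(b-\zeta_t)=b$. If $b=0$, then $\Lambda_0=1$ and $D_1<1$. In both cases the ratio is at most a deterministic $\Gamma_n=o(1/\delta)$ on this event. Hence, for large $n$,
$$\mathbb P_t(\hat h\in\mathcal H_t)\ge\frac1{3J\Gamma_n}>\delta .$$
The same inequality holds for some fixed value of $(\pi_1,\dots,\pi_J)$. So $\mathfrak E(\mathcal A_n,c_tu)\ge\varrho(\Delta(c_t)+\bar a/2)$. Some $t$ occurs for infinitely many $n$, and for this $t$ we get $\Delta_{\mathcal A}(c_t)>\Delta(c_t)$. ∎

### B.3 Proof of Corollary 3.4

For two states at the same level $c$, Lemma A.1(5) gives
$$(2c)^{1/q}\le W\le(c+F(1,1,c))^{1/q}.$$
By Theorem 3.3, $\Delta^*(c)$ lies between these bounds, and their ratio tends to one.

For the second claim, we may assume that $\Delta_{\mathcal A}(c')<\infty$ for some $c'$. The cycle $(c,0),(c',0)$ gives $\Delta_{\mathcal A}(c)+\Delta_{\mathcal A}(c')\ge2(c+c')^{1/q}$. Now let $c\to\infty$. ∎

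### B.4 Proof of Theorem 3.5

For admissible $(\rho,T)$ and $k=g_\rho(T)$, we have $k\le k_0$ and
$$T=\frac{(1-k)^{-\rho}-1}{\rho}\ge-\log(1-k).$$
Conversely, any $k<k_0$ satisfies $k\le k_\rho$ for small $\rho$, by Lemma A.1(2). The corresponding $T$ tends to $-\log(1-k)$ as $\rho\to0$. This proves the formula for $F(c)$.

States are now just levels, and $W(c,c')=(c+F(c'))^{1/q}$. The function $F$ is strictly increasing, and $y\mapsto y^{1/q}$ is strictly concave. So, for $c\le\bar c$ and $c'\le\bar c'$,
$$W(c,c')+W(\bar c,\bar c')\le W(c,\bar c')+W(\bar c,c'),\tag{12}$$
with strict inequality if $c<\bar c$ and $c'<\bar c'$.

Condition (4) is (3) with $J=2$, so it is necessary. Conversely, take any cycle and sort its levels as $c_{(1)}\le\dots\le c_{(J)}$. By repeated exchanges using (12), the order-reversing matching maximizes the sum of $W$. If (4) holds, then
$$\sum_tW(c_t,c_{t+1})\le\frac12\sum_t\big[W(c_{(t)},c_{(J+1-t)})+W(c_{(J+1-t)},c_{(t)})\big]\le\sum_t\Delta(c_t).$$
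Thus (4) is also sufficient, and $\Delta^*(c)=W(c,c)$.

**(a)** For $c\ne c'$, the strict form of (12) shows that $\Delta^*$ violates (4).

**(b)** The stated bound is $\Delta^\circ(c)=W(c,0)+W(0,c)-W(0,0)$. It follows from (4) with $c'=0$. By (12), $W(c,c')\le W(c,0)+W(0,c')-W(0,0)$. Hence the continuous function $\Delta^\circ$ satisfies (4) and is achievable.

**(c)** We have $W(c,c')^q+W(c',c)^q=\Delta^*(c)^q+\Delta^*(c')^q$. Hölder's inequality gives
$$W(c,c')+W(c',c)\le2^{1/p}\big(\Delta^*(c)^q+\Delta^*(c')^q\big)^{1/q}\le2^{1/p}\big(\Delta^*(c)+\Delta^*(c')\big).$$
So $A=2^{1/p}$ suffices. Corollary 3.4 shows that $A\ge2/2^{1/q}=2^{1/p}$ is necessary. ∎

## C Proofs and Details of Section 4

### C.1 Two Lemmas

**Lemma C.1.** Let $Z_1',\dots,Z_n'$ be i.i.d. from $\mu$, with empirical mean $\widehat{\mathbb E}'$. With probability at least $1-\delta/2$, for all $h\in\mathcal H$, $\lambda\ge\lambda_0$ and $a\in[0,\infty]$,
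$$\big|(\widehat{\mathbb E}'-\mathbb E_\mu)\min\{\psi_\lambda(\ell(h,Z)),a\}\big|\le9\varrho .$$

*Proof.* Fix $h$. Put $X=\psi_{\lambda_0}(\ell(h,Z))$ and $B=1/\lambda_0$. Then $0\le X\le B$, $\mathbb EX^2\le B^{2-p}=B^2u$, and $Bu=\varrho$.

As a function of $X$, $\psi_\lambda(\ell)$ has derivative $e^{-(\lambda-\lambda_0)\ell}$. So $\min\{\psi_\lambda(\ell),a\}$ is a concave, non-decreasing, $1$-Lipschitz function of $X$ that vanishes at zero. Any such function is a mixture of the functions $\min\{X,T\}$ with $T\in[0,B]$. It therefore suffices to bound
$$Y=\sup_{T}\big|(\widehat{\mathbb E}'-\mathbb E_\mu)\min\{X,T\}\big|,$$
where $T$ may be taken rational.

Symmetrize with independent signs $\varepsilon_i$, and order the values $X_i$ increasingly. We have $\min\{X_i,T\}=X_i\min\{1,T/X_i\}$, and the second factor is non-increasing in $i$. Summation by parts and Doob's inequality give
$$\mathbb EY\le\frac2n\,\mathbb E\max_j\Big|\sum_{i\le j}\varepsilon_iX_i\Big|\le4\sqrt{B^2u/n}\le4\varrho,$$
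since $nu=L\ge1$. Lemma A.2 now gives $Y\le(4+\sqrt{18}+\frac13)\varrho\le9\varrho$ with probability at least $1-e^{-L}$. A union bound over $h$ finishes the proof. ∎

The next inequality is the source of the constant $2$.

**Lemma C.2.** For every $z\in[0,1]$,
$$\inf_{t>0}\Big\{\frac{\min\{1,\ 1-e^{-t}+z^q\}}t+C_0t^\epsilon+\frac{k_0z^q}t\Big\}\le1+z .$$

*Proof.* For $z=0$, let $t\to0$. Now let $z>0$.

*Case 1: $k_0(1+2z)\ge1$.* Use the first entry of the minimum. By (8), the infimum is at most $(1/k_0+z^q)^{1/q}$. Moreover,
$$1/k_0+z^q\le1+2z+z^2\le(1+z)^q .$$

*Case 2: $k_0(1+2z)<1$.* Since $k_0\ge1/2$, we have $z<1/2$. Put $t_0=\sqrt{3z}<\sqrt{3/2}$ and $\beta(t)=1-(1-e^{-t})/t$. Note that $\beta(t)\le\min\{1,t/2\}$. By Lemma A.1(4), $C_0=\sup_t\beta(t)/t^\epsilon$.

There is a $t\ge t_0$ with
$$C_0t^\epsilon-\beta(t)\le t_0/2-\beta(t_0).$$
Indeed, if the supremum is attained in $[t_0,\infty)$, the left side vanishes at that point. Otherwise $C_0=\sup_{t<t_0}\beta(t)/t^\epsilon\le t_0^{1-\epsilon}/2$, and $t=t_0$ works.

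Use this $t$ and the second entry of the minimum. By Taylor's theorem, $t_0/2-\beta(t_0)\le t_0^2/6-t_0^3/24+t_0^4/120$. Also $z=t_0^2/3$ and $k_0<3/(3+2t_0^2)$. The expression in braces is thus at most
$$1+\frac{t_0}2-\beta(t_0)+\frac{(1+k_0)z^2}{t_0}\ \le\ 1+z\Big[\frac12+\frac{5t_0}{24}+\frac{t_0^2}{40}+\frac{t_0}{3+2t_0^2}\Big].$$
The square bracket is increasing on $[0,\sqrt{3/2}]$. At the right endpoint it equals $\frac{43}{80}+\frac38\sqrt{3/2}<0.997$. ∎

### C.2 Proof of Theorem 4.1

Couple each $Z_i$ with $Z_i'\sim\mu$, independently over $i$, so that $\mathbb P(Z_i\ne Z_i')\le\tau$. Let $\bar\tau$ be the fraction of indices at which they differ. By Bernstein's inequality, with probability at least $1-e^{-L}\ge1-\delta/2$,
$$\bar\tau\le\tau^+:=(\sqrt\tau+\sqrt u)^2 .$$
Since $q\ge2$, we have $(\tau^+)^{1/q}\le\tau^{1/q}+\varrho$. We work on the intersection of this event with that of Lemma C.1.

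**Step 1: $\hat\tau\le\bar\tau$.** Fix $h$, $\lambda\ge\lambda_0$ and $v=j/n$. The altered points contribute at most $\bar\tau/\lambda$ to $\Sigma_\lambda(h,j)$. Since $(y-a)_+=y-\min\{y,a\}$, two uses of Lemma C.1 give, for every $a\ge0$,
$$\Sigma_\lambda(h,j)\le\frac{\bar\tau}\lambda+va+\widehat{\mathbb E}'(\psi_\lambda(\ell)-a)_+\le\frac{\bar\tau}\lambda+va+\mathbb E_\mu(\psi_\lambda(\ell)-a)_++18\varrho .$$
Let $\ell^\downarrow$ be the decreasing rearrangement of $\ell(h,Z)$ under $\mu$, and take $a=\psi_\lambda(\ell^\downarrow(v))$. Hölder's inequality gives $\int_0^v\ell^\downarrow\le v^{1/q}$. By Jensen's inequality,
$$va+\mathbb E_\mu(\psi_\lambda(\ell)-a)_+=\int_0^v\psi_\lambda(\ell^\downarrow)\le v\,\psi_\lambda(v^{-1/p}).$$
Comparing with (5) gives $\hat\tau\le\bar\tau$.

**Step 2: the risk of the output.** Let $\Lambda\ge\lambda\ge\lambda_0$. Since $\psi_\lambda\ge\psi_\Lambda$, Lemma A.1(4) gives $\min\{\psi_\lambda(y),k_0/\Lambda\}\ge y-C_0\Lambda^\epsilon y^p$. The altered points change the empirical mean of the left side by at most $k_0\bar\tau/\Lambda$. Hence, for all $h$,
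$$\mathrm R(h)\le G(h,\lambda)+C_0\Lambda^\epsilon+k_0\bar\tau/\Lambda+9\varrho .\tag{13}$$

Put $Q(\lambda,v)=C_0\lambda^\epsilon+k_0v/\lambda-v^{1/q}$. By (8), $Q\ge0$, with equality at $v_\lambda=(\lambda/(qk_0))^p$. As $Q$ is convex in $v$, it is non-increasing on $[0,v_\lambda]$.

If $\bar\tau\le v_\lambda$, take $\Lambda=\lambda$ in (13), and use $Q(\lambda,\bar\tau)\le Q(\lambda,\hat\tau)$. Otherwise take $\Lambda=qk_0\bar\tau^{1/p}>\lambda$, for which $Q(\Lambda,\bar\tau)=0$. In both cases,
$$\mathrm R(h)\le G(h,\lambda)+Q(\lambda,\hat\tau)+\bar\tau^{1/q}+9\varrho .$$
The pair $(\hat h,\hat\lambda)$ minimizes the right side, so
$$\mathrm R(\hat h)\le\inf_{\lambda\ge\lambda_0}\big\{G(h^*,\lambda)+Q(\lambda,\hat\tau)\big\}+\bar\tau^{1/q}+9\varrho .\tag{14}$$

**Step 3: the penalized TER of $h^*$.** By Lemma C.1, for $\lambda\ge\lambda_0$,
$$G(h^*,\lambda)\le\mathrm R(h^*)+9\varrho+\Sigma_\lambda(h^*,n\bar\tau).\tag{15}$$
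If $\bar\tau=0$, then $\hat\tau=0$, and taking $\lambda=\lambda_0$ in (14) bounds the excess risk by $19\varrho$.

Suppose that $\bar\tau>0$. By $\psi_\lambda\le1/\lambda$ and the definition (5), for $\lambda\ge\lambda_0$,
$$\Sigma_\lambda(h^*,n\bar\tau)+Q(\lambda,\hat\tau)\le H(\lambda)+18\varrho,$$
where
$$H(\lambda)=\min\Big\{\frac{\bar\tau}\lambda,\ \bar\tau\psi_\lambda(\bar\tau^{-1/p})+\frac{\hat\tau}\lambda\Big\}+Q(\lambda,\hat\tau).$$
Substitute $\lambda=t\bar\tau^{1/p}$ and $\hat\tau=z^q\bar\tau$, where $z\le1$ by Step 1. Then $H(\lambda)/\bar\tau^{1/q}+z$ is the expression in Lemma C.2. Hence $\inf_{\lambda>0}H\le\bar\tau^{1/q}$.

All terms of $H$ except $C_0\lambda^\epsilon$ are non-increasing in $\lambda$, and $C_0\lambda_0^\epsilon\le\varrho$. So $\inf_{\lambda\ge\lambda_0}H\le\bar\tau^{1/q}+\varrho$. Combining this with (14) and (15),
$$\mathrm R(\hat h)-\mathrm R(h^*)\le2\bar\tau^{1/q}+37\varrho\le2\tau^{1/q}+39\varrho .\qquad∎$$

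### C.3 Proof of Proposition 4.2

**(a)** Work on the event of Section C.2. Let $v=(1+1/k_0)\tau^+$ and $\lambda=qk_0v^{1/p}\ge\lambda_0$. Apply (13) with $\Lambda=\lambda$, and (15) with $\Sigma_\lambda(h^*,n\bar\tau)\le\bar\tau/\lambda$. The excess risk of TERM with tilt $-\lambda$ is at most
$$C_0\lambda^\epsilon+\frac{(1+k_0)\tau^+}\lambda+18\varrho=v^{1/q}+18\varrho\le\big((1+1/k_0)\tau\big)^{1/q}+20\varrho .$$
Here we used (8) and $(1+1/k_0)^{1/q}\le\sqrt3$.

**(b)** Let $c>0$ and $\tau=cu$. Fix $r\in(0,1)$ and $0<m<m'<1/f_0(r)$, and put
$$\sigma=1-r,\qquad M=\big(\tau(1+m\sigma^q)\big)^{-1/p},\qquad y=M\sigma^{q-1},\qquad a=rm'\tau y .$$
Under $\tilde\mu$, take disjoint events $E$ and $E'$ of probabilities $m\tau$ and $\tau$, and set
$$\ell(h_1,\cdot)=a+n^2y\,\mathbf 1_{E'},\qquad\ell(h_2,\cdot)=y\,\mathbf 1_E .$$
All other hypotheses are copies of $h_2$. Obtain $\mu$ by changing the losses on $E'$ to $a$ for $h_1$ and to $M$ for the others. Then $\mathbb E_\mu\ell(h_2,Z)^p=1$ and $a\to0$, so $(\mu,\tilde\mu)\in\mathcal P(\tau)$ for large $n$.

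Since $n\tau\to\infty$, with probability tending to one the empirical frequencies of $E$ and $E'$ are $(1+o(1))m\tau$ and $(1+o(1))\tau$. On this event, for large $n$ and all $\lambda\ge\lambda_1:=1/(ny)$, Lemma A.1(3) gives
$$\lambda\widehat{\mathrm R}_{-\lambda}(h_2)\le m'\tau(1-e^{-\lambda y})\le m'f_0(r)\,\tau+\lambda a .$$
On the other hand, uniformly in these $\lambda$,
$$\lambda\widehat{\mathrm R}_{-\lambda}(h_1)\ge(1-o(1))\tau+\lambda a .$$
As $m'f_0(r)<1$, the TER prefers $h_2$ at every tilt $\gamma\le-\lambda_1$. For $\gamma\ge-\lambda_1$, monotonicity in $\gamma$ gives
$$\widehat{\mathrm R}_\gamma(h_1)\ge\widehat{\mathrm R}_{-\lambda_1}(h_1)\ge(1-o(1))\,n\tau y>y\ge\widehat{\mathrm R}_\gamma(h_2).$$

So no tilt selects $h_1$, and the excess risk is
$$\mathrm R(h_2)-\mathrm R(h_1)=\tau^{1/q}\,\frac{1+(m-rm')\sigma^{q-1}}{(1+m\sigma^q)^{1/p}}.$$
As $m,m'\to1/f_0(r)$, the fraction tends to $\big(1+(1-r)^q/f_0(r)\big)^{1/q}$. Its supremum over $r$ is $(1+1/k_0)^{1/q}$. ∎
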